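\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\QB}{\mathbb{Q}}
\newcommand{\bP}{\bm{P}}
\newcommand{\WM}{\mathcal{W}}
\newcommand{\GM}{\mathcal{G}}
\newcommand{\HM}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tY}{\widetilde{Y}}
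\newcommand{\tJ}{\widetilde{J}}

\title{Information-Theoretic Limits of Unbiased Watermarks for\\ Large Language Models Under Random Substitutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Detection boundaries for edited text from large language models are known for particular watermarks, such as the Gumbel-max watermark. They leave open whether another design could tolerate more edits, for instance one that plans the whole response and embeds an error-correcting code. We study the best power of any unbiased watermark with any model-agnostic test, when each of $n$ tokens is kept with probability $\eps_n$ and is otherwise replaced by a uniform token. We assume that the next-token distributions are i.i.d.\ with a law invariant under relabeling of the vocabulary. If they have bounded support size and $\eps_n\log^2 n\to0$, we prove that the optimal power at level $\alpha$ is $\Phi(\eps_n\sqrt n\,\Gamma_n-z_\alpha)+o(1)$, where $\Gamma_n$ is the value of a one-token problem. The vocabulary may grow and the entropy may vanish at any rate. A token-by-token watermark attains this power, so lookahead and coding gain nothing asymptotically. We compute $\Gamma_n$ in two cases. This gives the exact minimax power over autoregressive models whose top probability is at most $1-\Delta$, for $\Delta\le1/4$. It also shows that Gumbel-max with a sum-based test is optimal, including the constant, at low temperature when logit gaps are regular. Finally, a finite-sample bound with no support restriction shows that the boundary $q+2p=1$ of Li et al.\ binds every unbiased watermark. For a model with rare binary choices, the same bound and a matching code show that the required entropy grows as the square root of the number of edits, for edit rates up to one half.
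\end{abstract}

\section{Introduction}\label{sec:intro}

A watermark lets the provider of a large language model (LLM) recognize its own output. The provider couples the sampling of tokens with a secret key, and a verifier later tests the text for dependence on that key \cite{aaronson,kirchenbauer,cgz,kuditipudi}. Three requirements make this hard. The watermark should be unbiased, so that the law of the text does not change. The verifier has neither the prompt nor the next-token prediction (NTP) distributions. And the text is usually edited before the verifier sees it.

Li et al.~\cite{li-robust} measured the cost of edits for the Gumbel-max watermark. Suppose that a fraction $\eps_n\asymp n^{-p}$ of the $n$ tokens keep their signal, and that each NTP distribution has top probability $1-\Delta_n$ with $\Delta_n\asymp n^{-q}$. For a fixed vocabulary, they showed that tests based on the pivotal statistics succeed if $q+2p<1$ and fail if $q+2p>1$. Their truncated goodness-of-fit test, Tr-GoF, attains this boundary. They closed by asking about the information-theoretic boundary.

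In its full form, that question lets the provider change the watermark as well as the test. The key need not split into independent pieces, and the encoder need not work from left to right. It can inspect the whole response before it commits to a token, and it can use one free token to set a parity check on many forced ones. Designs based on codes and on blocks of tokens are under active study \cite{christ-gunn,chao,tidemark}. When edits are rare, this freedom is worth a great deal. In the example of Section~\ref{sec:light}, a token-by-token watermark needs about $\sqrt n$ bits of entropy, while a block code needs only a number of bits that tends to infinity. A lower bound for token-by-token watermarks therefore does not settle the question. In this paper we settle it for random substitutions.

\subsection{Our Contributions}

Our impossibility results cover every unbiased watermark and every test of the key and the text, with no limit on key length, lookahead or computation. They are proved for i.i.d.\ NTP distributions whose law is invariant under relabeling (Assumption~\ref{asmp:main}). They therefore also bound the worst-case power over any class of autoregressive models that contains these instances.

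\paragraph{The exact optimal power.}
Suppose that each NTP distribution is supported on at most $k$ tokens, with $k$ fixed, and that $\eps_n\log^2n\to0$. This includes every fixed vocabulary with $\eps_n\asymp n^{-p}$ and $p>0$. Our main result, Theorem~\ref{thm:main}, shows that the best power at level $\alpha$ is
\[
\Phi\big(\eps_n\sqrt n\,\Gamma_n-z_\alpha\big)+o(1).
\]
Here $\Gamma_n^2$ is the largest $\chi^2$-information that an unbiased watermark can create between the key and a single token. Independent keys and a sum of scores attain the limit. In this regime, coding does not even improve the constant.

\paragraph{A detection boundary for all watermarks.}
Theorem~\ref{thm:finite} bounds the power for every $n$, every vocabulary and every positive edit rate, without a support restriction. It implies that no unbiased watermark is detectable when $q+2p>1$, provided that $\eps_n$ stays away from one. The same holds beyond the growing-vocabulary boundary of \cite{blanchet}.

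\paragraph{Which watermark is best.}
We solve the one-token problem in two cases, again with $\eps_n\log^2n\to0$. For the $\Delta$-regular class of \cite{li-framework,li-robust} with $\Delta\le1/4$, a green list matched to $\Delta$ is minimax optimal. As $\Delta\to0$, Gumbel-max with its best pivot-based test needs at least twice as many tokens. The answer changes when low entropy comes from a low temperature. Under a regularity condition on the logit gaps, Gumbel-max with the sum of its centered Gumbel variables is optimal among all unbiased watermarks and all tests.

\paragraph{A square-root law for light edits.}
Consider a model with $H$ fair binary choices on average, hidden among forced tokens, and let $N\le n/2$ be the expected number of substitutions. The best watermark is detectable if $H\gg\sqrt{1+N}$ and powerless if $H\ll\sqrt{1+N}$. This shows how the gain from coding disappears as edits accumulate.

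\subsection{Related Work}

Phase transitions under edits were established for Gumbel-max in \cite{li-robust} and extended to growing vocabularies by Blanchet et al.~\cite{blanchet}. Similar analyses exist for the maximal coupling watermark \cite{xie} and for textGrain \cite{textgrain}. Each of these works fixes the watermark.

The closest lower bound is due to Lattimore~\cite{lattimore}. He considers unedited text and token-by-token watermarks with i.i.d.\ keys, and proves that Gumbel-max is nearly optimal among them. We adopt his use of a symmetric i.i.d.\ model to express that the verifier does not know the LLM. The two functionals in Theorem~\ref{thm:finite} are close variants of his. His proof relies on the product structure of the observations, which a general watermark does not have. By Theorem~\ref{thm:sqrt}, his bound does not extend to general watermarks when edits are rare. Optimal couplings for a single token are studied by Tsur et al.~\cite{tsur}. Sequence-level optimality is studied under other formulations in \cite{huang,he}. Francati et al.~\cite{francati} bound the tolerable rate of tampering as a function of the alphabet size, whereas our bounds depend on the NTP distributions. The watermark of Christ et al.~\cite{cgz} is detectable once the entropy is of order $\sqrt n$.

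An encoder that sees the whole model in advance faces a version of the Gelfand--Pinsker problem \cite{gp}, which underlies the capacity theory of steganography \cite{wang-moulin}. As in that theory, we treat the key together with past outputs as a new key. Those capacity theorems concern a fixed source and channel, and they allow errors of $o(n)$ nats. At the detection boundary the total information is only $O(1)$. Our main new tool, Lemma~\ref{lem:leak}, shows that the edited prefixes then reveal just $O(\log^2n)$ nats in total about the next NTP distributions. Its proof starts from an expansion in discrete derivatives, a standard device in the analysis of noise operators \cite{odonnell}. The code in Theorem~\ref{thm:sqrt} is a simple wet paper code \cite{wetpaper}.

\subsection{Organization of the Paper}

Section~\ref{sec:pre} defines watermarks and edits. Section~\ref{sec:method} states the design problem and describes the token-by-token method. Section~\ref{sec:theory} contains the theorems, and Section~\ref{sec:discuss} discusses their scope. All proofs are in the Supplementary Material.

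\section{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
The vocabulary $\WM$ has size $V\ge2$. For functions on $\WM$ we write $\langle f,g\rangle=V^{-1}\sum_wf(w)g(w)$, $\|f\|^2=\langle f,f\rangle$ and $\bar f=\langle f,1\rangle$. We call $f$ \emph{centered} if $\bar f=0$. The standard normal distribution function is $\Phi$. The level $\alpha\in(0,1)$ is fixed, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The Shannon entropy in nats is $\Ent(\bP)$.

\paragraph{Watermarking protocol.}
A model, which includes the prompt, generates $X=(X_1,\dots,X_n)$ by drawing $X_t$ from an NTP distribution $\bP_t=(P_{t,w})_{w\in\WM}$. It is \emph{top-$k$} if every $\bP_t$ is supported on at most $k$ tokens. A \emph{watermark} consists of a random key $K$ and an encoder. The key is independent of the model and takes values in a standard Borel space. The encoder is any randomized map from $K$ and the entire model to a text $X$. The watermark is \emph{unbiased} if, for each model, $X$ has the law prescribed by that model after averaging over $K$ and the encoder's randomness. We require this for one output only. The key may be a random hash function, so context hashing with masking of repeated contexts is included.

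\paragraph{Edits and detection.}
The editor treats positions independently. It keeps $X_t$ with probability $\eps\in(0,1)$ and otherwise substitutes a uniform token. The result is $Y=(Y_1,\dots,Y_n)$. A test rejects with probability $g(K,Y)\in[0,1]$. It has \emph{level $\alpha$} if $\EB g(K,y)\le\alpha$ for every fixed text $y$. Its \emph{power} is $\EB g(K,Y)$.

\paragraph{The Gumbel-max watermark.}
We index the key by position. It consists of i.i.d.\ standard Gumbel variables $G_{t,w}$, and $X_t=\arg\max_w(G_{t,w}+\log P_{t,w})$ \cite{aaronson}. The pivotal statistic at position $t$ is $\exp(-\re^{-G_{t,Y_t}})$. It is uniform on $(0,1)$ if the text is independent of the key. For watermarked text after our edits, its density given the past is
\begin{equation}\label{eq:pivot}
u\mapsto1-\eps+\eps\sum_{w:P_{t,w}>0}u^{1/P_{t,w}-1}.
\end{equation}
This is the mixture analyzed in \cite{li-robust}.

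\section{Method}\label{sec:method}

\subsection{Problem Formulation}

\begin{asmp}\label{asmp:main}
The distributions $\bP_1,\dots,\bP_n$ are i.i.d.\ from a law $\Pi$ that is invariant under permutations of $\WM$. Given them, the model draws the tokens $X_t\sim\bP_t$ independently.
\end{asmp}

The encoder sees all of $\bP_1,\dots,\bP_n$ in advance. Both the encoder and the test may depend on $\Pi$ and $\eps$.

\begin{defn}
Under Assumption~\ref{asmp:main}, $\Pow_n(\Pi,\eps)$ is the supremum of the power over all unbiased watermarks and all tests of level $\alpha$.
\end{defn}

\subsection{Token-by-Token Watermarks with Sum-Based Detection}\label{sec:tokenwise}

A \emph{one-token watermark} is an unbiased watermark with $n=1$. Call its key $\zeta$ and its output $X$, and let $\bP\sim\Pi$. Its \emph{score} is the centered function
\[
h_\zeta(w)=V\cdot\PB(X=w\mid\zeta)-1,
\]
and its \emph{strength} is $(\EB\|h_\zeta\|^2)^{1/2}$.

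\begin{defn}
$\Gamma(\Pi)$ is the supremum of the strength over all one-token watermarks.
\end{defn}

If a centered function $h$ is determined by the key, then $\EB h(X)=\EB\langle h,h_\zeta\rangle$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:var}
\Gamma(\Pi)=\sup\big\{\EB h(X):\ \EB\|h\|^2\le1\big\},
\end{equation}
where the supremum is over one-token watermarks and such functions $h$.

\paragraph{Algorithm 1.} The input is a one-token watermark.
\begin{enumerate}
\item Add a uniform permutation of $\WM$ to its key, and run the watermark on the relabeled vocabulary. The strength is unchanged, and the law of $h_\zeta(w)$ is now the same for all $w$.
\item Draw independent keys $\zeta_1,\dots,\zeta_n$ and generate $X_t$ from $(\bP_t,\zeta_t)$.
\item Reject for large values of $\sum_th_{\zeta_t}(Y_t)$. This sum has the same law for every fixed text. Calibrate the test to size $\alpha$ under that law, randomizing at the threshold if needed.
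\end{enumerate}

The algorithm does not use $\eps$. Two explicit designs will also appear.

\paragraph{The matched green list.}
Let $0<\Delta\le1/4$ and $\mathcal P_\Delta=\{\bP:\max_wP_w\le1-\Delta\}$. A vertex of this polytope has at most one coordinate in $(0,1-\Delta)$. Hence the vertices are the distributions $(1-\Delta)\delta_a+\Delta\delta_b$ with $a\ne b$, as observed in \cite{li-framework}. Choose $\gamma\le1/2$ with $\gamma(1-\gamma)=\Delta$, and let the key consist of i.i.d.\ Bernoulli$(\gamma)$ variables $\xi_{t,w}$. At step $t$, write $\bP_t\in\mathcal P_\Delta$ as a mixture of vertices and draw a vertex $(a,b)$ with private randomness. Output $b$ if $(\xi_{t,a},\xi_{t,b})=(0,1)$, and output $a$ otherwise. This is unbiased. The test rejects for large $\sum_t(\xi_{t,Y_t}-\bar\xi_t)$. The design is related to the unbiased green lists of \cite{xie,tsur}.

\paragraph{The centered Gumbel sum.}
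For the Gumbel-max watermark, this test rejects for large $\sum_t(G_{t,Y_t}-\bar G_t)$. For a fixed text, the terms are i.i.d.\ with mean zero and variance
\[
\sigma_V^2=\frac{\pi^2}{6}\Big(1-\frac1V\Big).
\]
The uncentered sum was used by Fu et al.~\cite{gumbelsoft}. Both tests above are calibrated as in Step~3.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Detectability}

Let $p_1\ge\dots\ge p_V$ be the sorted entries of $\bP\sim\Pi$. For a threshold $s\in[0,1]$, put
\[
M_s=\EB\sum_{j\ge2}p_j\one\{p_j\le s\},\qquad
R_s=\EB\sum_{j\ge2}\sqrt{p_j}\,\one\{p_j>s\},\qquad
\Lambda_s(\eps)=\frac{4n\eps^2R_s^2}{1-\eps^2}.
\]

\begin{thm}[Finite-sample bound]\label{thm:finite}
Under Assumption~\ref{asmp:main}, for all $n\ge1$, $V\ge2$, $\eps\in(0,1)$ and $s\in[0,1]$,
\[
\Pow_n(\Pi,\eps)\le\alpha+n\eps M_s+\sqrt{\alpha\big(\re^{\Lambda_s(\eps)}-1\big)}.
\]
\end{thm}

\begin{cor}[Detection boundary]\label{cor:boundary}
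Let $\Pi_n$ be the law of a uniform relabeling of
\[
(1-\Delta_n,\ \Delta_n/m_n,\dots,\Delta_n/m_n,\ 0,\dots,0),
\]
where $\Delta_n\le1/2$. Let $\eps_n\asymp n^{-p}$, $\Delta_n\asymp n^{-q}$ and $m_n\asymp n^a$, with $p,q,a\ge0$ and $\limsup\eps_n<1$. If $\max\{p+q,\,2p+q-a\}>1$, then $\Pow_n(\Pi_n,\eps_n)\to\alpha$.
\end{cor}

To obtain the corollary, use $s=1$, for which $M_s=\Delta_n$ and $R_s=0$, or use $s=0$, for which $M_s=0$ and $R_s^2=m_n\Delta_n$. For $a=0$ the condition reads $q+2p>1$. On the other side of the boundary, Tr-GoF detects the mixture \eqref{eq:pivot}; see \cite{li-robust} for fixed vocabularies and \cite{blanchet} for growing ones. No redesign of the watermark can therefore move these boundaries.

\subsection{Optimal Power}

\begin{thm}[Main theorem]\label{thm:main}
Fix $k\ge2$. Let Assumption~\ref{asmp:main} hold with top-$k$ laws $\Pi_n$ on vocabularies of arbitrary sizes $V_n\ge2$, and let $\eps_n\log^2n\to0$. Then
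\[
\Pow_n(\Pi_n,\eps_n)=\Phi\big(\eps_n\sqrt n\,\Gamma(\Pi_n)-z_\alpha\big)+o(1).
\]
Algorithm~1 attains this power when its input has strength $(1-o(1))\Gamma(\Pi_n)$.
\end{thm}

The theorem needs no lower bound on $\Gamma(\Pi_n)$, and $\Pi_n$ may mix NTP distributions of very different entropies.

\begin{rem}[Idea of the proof]
Suppose that $(K,Y_1,\dots,Y_{t-1})$ were independent of $\bP_t$. It would then be a valid key for one token, and could predict $X_t$ with strength at most $\Gamma$. Lookahead destroys this independence, because earlier tokens can describe $\bP_t$. However, such a description is itself a watermark, with $\bP_t$ as part of its key, and it must also survive the edits. The estimate behind Theorem~\ref{thm:finite} limits these descriptions to $O(\log^2n)$ nats in total. We show that this is too little to change the limiting power.
\end{rem}

\begin{rem}[Approximate unbiasedness]
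Suppose that, for each model, the law of $X$ is only within total variation distance $\delta$ of the model's law. A maximal coupling corrects the encoder and changes $X$ with probability at most $\delta$. Our upper bounds on the power then hold with an extra term $\delta$.
\end{rem}

\subsection{Minimax Power for the $\Delta$-Regular Class}

\begin{thm}\label{thm:delta}
Let $0<\Delta_n\le1/4$, $V_n\ge2$ and $\eps_n\log^2n\to0$. Consider all autoregressive models whose NTP distributions lie in $\mathcal P_{\Delta_n}$. The supremum, over unbiased watermarks and tests of level $\alpha$, of the worst-case power over these models is
\[
\Phi\left(\eps_n\sqrt{\frac{n\Delta_nV_n}{V_n-1}}-z_\alpha\right)+o(1).
\]
The matched green list attains it. If $\Delta_n\to0$, then every test of level $\alpha$ based on the pivotal statistics of Gumbel-max has worst-case power at most $\Phi(\eps_n\sqrt{n\Delta_n/2}-z_\alpha)+o(1)$.
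\end{thm}

For small $\Delta$, Gumbel-max with pivotal statistics thus has the right exponent but loses a factor of at least $2V/(V-1)$ in text length. In exchange, it does not need to know $\Delta$.

\subsection{Optimality of Gumbel-max at Low Temperature}

The experiments of \cite{li-robust} use temperature as a stand-in for $\Delta$. Lowering the temperature, however, does not make all positions equally predictable. It makes most of them nearly deterministic and leaves real choices where two logits almost tie.

\begin{asmp}\label{asmp:temp}
Fix $k\ge2$ and a joint law of logit gaps $0=\ell_1\le\ell_2\le\dots\le\ell_k$. Near zero, the law of $\ell_2$ has a density that tends to some $\rho\in(0,\infty)$ at $0$. If $k\ge3$, then $\PB(\ell_3\le u)=o(u)$ as $u\to0$. At temperature $\tau$, a draw from $\Pi^\tau$ assigns probabilities proportional to $\re^{-\ell_j/\tau}$ to $k$ distinct, uniformly chosen tokens.
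\end{asmp}

\begin{thm}\label{thm:temp}
Fix $k\ge2$, and let $V_n\ge k$ and $\eps_n\log^2n\to0$.
\begin{enumerate}
\item[(a)] Consider any top-$k$ autoregressive models and numbers $\bar H_n$ with $\sum_t\Ent(\bP_t)\ge n\bar H_n-o_{\PB}(\sqrt n/\eps_n)$. Gumbel-max with the centered Gumbel sum has power at least
\begin{equation}\label{eq:temp}
\Phi\big(\eps_n\sqrt n\,\bar H_n/\sigma_{V_n}-z_\alpha\big)+o(1).
\end{equation}
\item[(b)] Let Assumptions~\ref{asmp:main} and~\ref{asmp:temp} hold with $\tau_n\to0$, and let $\bar H_n$ be the mean entropy under $\Pi^{\tau_n}$. Then $\bar H_n\sim\rho\tau_n\pi^2/6$, and $\Pow_n(\Pi^{\tau_n},\eps_n)$ equals \eqref{eq:temp}. Gumbel-max with the centered Gumbel sum attains this power.
\end{enumerate}
\end{thm}

A single watermark and test, with no tuning, are therefore optimal for every gap law in Assumption~\ref{asmp:temp}. The law affects the answer only through the mean entropy. For $\eps_n\asymp n^{-p}$ and $\tau_n\asymp n^{-r}$ with $p,r>0$, the detection boundary is $p+r=1/2$.

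\begin{rem}[Sum-based rules]
Li et al.~\cite{li-robust} prove that a class of fixed scores is suboptimal when every position has the same small $\Delta$. Our results are consistent with theirs. The design in Theorem~\ref{thm:delta} depends on $\Delta$, and the models in Theorem~\ref{thm:temp}(b) have no common $\Delta$.
\end{rem}

\subsection{Light Edits}\label{sec:light}

Some restriction on $\eps_n$ is necessary in Theorem~\ref{thm:main}. Let $\Pi_\theta$ be the following law. With probability $\theta$, the distribution $\bP$ is a fair coin on a uniformly chosen pair of distinct tokens. Otherwise it is a point mass at a uniform token.

\begin{thm}[Square-root law]\label{thm:sqrt}
For arbitrary $V_n\ge2$, $\theta_n\in(0,1]$ and $\eps_n\in(0,1)$, let
\[
S_n=\frac{n\eps_n^2\theta_n^2}{\max\{1-\eps_n,\ \theta_n\}}.
\]
If $S_n\to0$, then $\Pow_n(\Pi_{\theta_n},\eps_n)\to\alpha$. If $S_n\to\infty$, then $\Pow_n(\Pi_{\theta_n},\eps_n)\to1$.
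\end{thm}

The text has $H=n\theta_n$ bits of entropy and $N=n(1-\eps_n)$ substitutions on average, and $S_n=\eps_n^2H^2/\max\{N,H\}$. For $\eps_n\ge1/2$ the threshold is $H\asymp\sqrt{1+N}$. In contrast, inequality \eqref{eq:rank} below gives $\Gamma(\Pi_\theta)\le\sqrt2\,\theta$. Token-by-token watermarks with independent keys are therefore powerless when $H\ll\sqrt n$, however few the edits.

\section{Discussion}\label{sec:discuss}

For the symmetric top-$k$ models of Theorem~\ref{thm:main}, heavy random substitutions reduce the joint design of a watermark and its test to a problem about one token. Coding can still give large gains when edits are rare, and Theorem~\ref{thm:sqrt} measures those gains in one model.

Three restrictions should be kept in mind. First, our impossibility results assume that choosing a token does not alter later NTP distributions. For autoregressive models they are worst-case statements, and lookahead may help on a particular model. Second, substitutes are uniform, as in the random-edit experiments of \cite{li-robust}. The theory in that paper instead redraws an edited token from $\bP_t$. Both mechanisms give the mixture \eqref{eq:pivot}, but redrawing never changes a forced token, and our impossibility results do not cover it. Third, our optimal watermarks index the key by position, so we make no claim about their power under insertions and deletions.

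Two questions remain open. One is the exact power for a constant $\eps\in(0,1)$. The other is the exact power when the support size grows with $n$, where rare tokens can lead to non-Gaussian limits.

\newpage
\appendix
\begin{center}{\huge Supplementary Material}\end{center}

\section{Proof for Theoretical Guarantees}

\paragraph{Notations.}
Under $\PB_0$, the key has its usual law and the text is uniform on $\WM^n$ and independent of the key. Every test of level $\alpha$ satisfies $\EB_0g\le\alpha$. Mutual information is denoted by $I(\cdot\,;\cdot)$.

Sort $\bP_t$ as $p_{t,1}\ge\dots\ge p_{t,V}$, breaking ties with independent uniform randomness, and let $a_{t,j}$ be the token of rank $j$. We call $(p_{t,j})_j$ the \emph{shape} and $(a_{t,j})_j$ the \emph{labels}. Under Assumption~\ref{asmp:main}, the labels are i.i.d.\ uniform orderings of $\WM$, and the shapes, the labels and the key are independent. Write $X_t=a_{t,J_t}$. Unbiasedness means that, given the shapes and labels, the ranks $J_t$ are independent and $J_t=j$ with probability $p_{t,j}$. We assume nothing about their law given the key.

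For a threshold $s$, let $\tJ_t=J_t$ if $p_{t,J_t}>s$, and let $\tJ_t=1$ otherwise. Put $\tX_t=a_{t,\tJ_t}$. Let $\tY$ be the result of editing $\tX$ with the same randomness that produced $Y$. A union bound gives
\begin{equation}\label{eq:trunc}
\PB(Y\ne\tY)\le n\eps M_s.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{lem}\label{lem:chi}
For any unbiased watermark under Assumption~\ref{asmp:main}, the density $L$ of $(K,\tY)$ with respect to $\PB_0$ satisfies $\EB_0L^2\le\re^{\Lambda_s(\eps)}$. In particular, $I(K;\tY)\le\Lambda_s(\eps)$.
\end{lem}

\begin{proof}
If $R_s=0$, then $\tX=(a_{t,1})_t$ is uniform and independent of $K$, so $L=1$. Assume that $R_s>0$.

Let $Tf=\eps f+(1-\eps)\bar f$ be the edit operator on one coordinate. Take a bounded function $g(K,y)$ and put $F=T^{\otimes n}g(K,\cdot)$. Then $\EB g(K,\tY)=\EB F(\tX)$.

Define signed measures $\nu_{t,1}=\delta_{a_{t,1}}$ and $\nu_{t,j}=\delta_{a_{t,j}}-\delta_{a_{t,1}}$ for $j\ge2$. For $\bm j\in\{1,\dots,V\}^n$, let $F_{\bm j}$ be the integral of $F$ against $\bigotimes_t\nu_{t,j_t}$. The point mass at $\tX_t$ is the sum of $\nu_{t,j}$ over the set $\{1,\tJ_t\}$. Hence
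\[
F(\tX)=\sum_{\bm j:\ j_t\in\{1,\tJ_t\}\ \forall t}F_{\bm j}.
\]
Introduce the weights
\[
\omega_t(1)=1,\qquad\omega_t(j)=\frac{\lambda\sqrt{p_{t,j}}\,\one\{p_{t,j}>s\}}{R_s}\quad(j\ge2),\qquad\lambda=\frac{(1-\eps^2)(V-1)}{2V\eps^2}.
\]
Note that $\omega_t(\tJ_t)>0$. The Cauchy--Schwarz inequality gives $F(\tX)^2\le U_1U_2$, where
\[
U_1=\prod_{t:\tJ_t\ge2}\Big(1+\frac1{\omega_t(\tJ_t)}\Big),\qquad
U_2=\sum_{\bm j\in\{1,\dots,V\}^n}F_{\bm j}^2\prod_t\omega_t(j_t).
\]
The variable $U_1$ is a function of the shapes and ranks alone, and $U_2$ does not involve the ranks. So neither expectation depends on the encoder. By unbiasedness and $1/\lambda\le4\eps^2/(1-\eps^2)$,
\[
\EB U_1=(1+R_s^2/\lambda)^n\le\re^{\Lambda_s(\eps)}.
\]
Given $K$, independence across $t$ shows that the expectation of $U_2$ is the $n$-th tensor power of a one-coordinate quadratic form, evaluated at $F$. The weights depend only on the shapes, and $\EB\sum_{j\ge2}\omega_t(j)=\lambda$. So the one-coordinate form is
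\[
f\mapsto\EB f(a_{1,1})^2+\lambda\,\EB\big(f(a_{1,2})-f(a_{1,1})\big)^2
=\bar f^{\,2}+\Big(1+\frac{2\lambda V}{V-1}\Big)\|f-\bar f\|^2
=\bar f^{\,2}+\frac{\|f-\bar f\|^2}{\eps^2}.
\]
This equals $\|T^{-1}f\|^2$. Therefore $\EB U_2=\EB_0g^2$, and
\[
\EB_0[Lg]=\EB F(\tX)\le(\EB U_1\,\EB U_2)^{1/2}\le\re^{\Lambda_s(\eps)/2}(\EB_0g^2)^{1/2}.
\]
Since $L\le V^n$, we may take $g=L$, which proves the first claim. The second follows from $I(K;\tY)\le\EB_0[L\log L]\le\log\EB_0L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
For a test $g$ of level $\alpha$, we have $\EB_0g^2\le\alpha$. By Lemma~\ref{lem:chi},
\[
\EB g(K,\tY)=\EB_0g+\EB_0[(L-1)g]\le\alpha+\sqrt{\alpha(\re^{\Lambda_s(\eps)}-1)}.
\]
Adding \eqref{eq:trunc} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We need three lemmas. The first bounds what the edited prefixes reveal about the next NTP distributions.

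\begin{lem}[Leakage]\label{lem:leak}
For any unbiased watermark under Assumption~\ref{asmp:main} and any $\eps<1/2$,
\[
\sum_{t=1}^nI\big(\bP_t;\,K,\tY_1,\dots,\tY_{t-1}\big)\le2\Lambda_s(2\eps).
\]
\end{lem}

\begin{proof}
Let $Z$ be the result of editing $\tX$ with survival probability $2\eps$. Fix $D\subset\{1,\dots,n\}$. The pair $(K,\bP_D)$ is independent of $\bP_{D^c}$, and $X_{D^c}$ has the correct law given $\bP_{D^c}$. So $(K,\bP_D)$ is the key of an unbiased watermark on the positions in $D^c$. Lemma~\ref{lem:chi} gives $I(K,\bP_D;Z_{D^c})\le\Lambda_s(2\eps)$. Since $K,\bP_1,\dots,\bP_n$ are independent,
\begin{equation}\label{eq:subset}
\sum_{t\in D}I(\bP_t;K,Z_{D^c})\le I(\bP_D;K,Z_{D^c})=I(\bP_D;Z_{D^c}\mid K)\le\Lambda_s(2\eps).
\end{equation}

Now draw $D$ uniformly among all subsets, independently of everything else, and condition on $t\in D$. Keep $Z$ on $D^c$ and fill $D$ with fresh uniform tokens. Each position $u\ne t$ then retains $\tX_u$ independently with probability $\eps$, and is otherwise uniform. Jointly with $(K,\bP_t)$, the first $t-1$ tokens therefore have the law of $(\tY_1,\dots,\tY_{t-1})$. By data processing, $I(\bP_t;K,\tY_1,\dots,\tY_{t-1})$ is at most the average of $I(\bP_t;K,Z_{D^c})$ over the sets $D$ that contain $t$. Half of all sets contain $t$, so averaging \eqref{eq:subset} over $D$ proves the lemma.
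\end{proof}

\begin{lem}\label{lem:RG}
For a top-$k$ law $\Pi$ and $n\ge2$, we have $M_{1/n}\le k/n$ and $R_{1/n}\le3k\lceil\log_2n\rceil\,\Gamma(\Pi)$.
\end{lem}

\begin{proof}
The first bound is immediate. For the second, fix $u\in(0,1/2]$ and consider the following one-token watermark. The key is blank with probability $1-u$, and is otherwise a vector $\xi$ of independent fair signs indexed by $\WM$. If $p_2<u$, the encoder ignores the key. If $p_2\ge u$ and the key is not blank, it outputs whichever of $a_1,a_2$ has the larger sign, breaking ties fairly. If $p_2\ge u$ and the key is blank, it samples from $(\bP-\frac u2\delta_{a_1}-\frac u2\delta_{a_2})/(1-u)$. This is unbiased.

Let $h=0$ for a blank key and $h=\xi-\bar\xi$ otherwise. Then $\EB\|h\|^2\le u$ and $\EB h(X)=\frac u2\Pi(p_2\ge u)$. By \eqref{eq:var}, $\sqrt u\,\Pi(p_2\ge u)\le2\Gamma(\Pi)$. A dyadic decomposition now gives
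\[
R_{1/n}\le k\,\EB\big[\sqrt{p_2};\,p_2>1/n\big]\le k\sum_{i=1}^{\lceil\log_2n\rceil}2^{(1-i)/2}\,\Pi(p_2\ge2^{-i})\le2\sqrt2\,k\lceil\log_2n\rceil\,\Gamma(\Pi).\qedhere
\]
\end{proof}

The third lemma turns unbiasedness into a cost for each token. Let $B=4k$, and let $\HM$ be the compact set of centered functions $h:\WM\to[-1,B]$. For a cost function $c(\bP,w)$, define
\[
m(h,\bP)=\max_{w\in\supp\bP}\{h(w)-c(\bP,w)\}.
\]

\begin{lem}[Duality]\label{lem:dual}
For every top-$k$ law $\Pi$ and every $\eta>0$, there are a measurable cost $c$ with values in $[0,B+1]$ and a number $b\ge0$ such that
\[
b+\int\sum_wP_w\,c(\bP,w)\,\rd\Pi\le\tfrac12\Gamma(\Pi)^2+\eta,
\]
and such that every $h\in\HM$ satisfies
\[
\int m(h,\bP)\,\rd\Pi\le\tfrac12\|h\|^2+b,\qquad|m(h,\bP)|\le B,\qquad\int m(h,\bP)^2\,\rd\Pi\le k\|h\|^2.
\]
\end{lem}

\begin{proof}
For a law $\nu$ on $\HM$ and a measurable cost $c$ with values in $[0,B+1]$, set
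\[
\Psi(\nu,c)=\iint\Big(m(h,\bP)+\sum_wP_w\,c(\bP,w)-\tfrac12\|h\|^2\Big)\,\rd\Pi\,\rd\nu.
\]
Fix $\nu$ and $\bP$. By Kantorovich duality \cite[Theorem 5.10]{villani}, the maximum of $\EB h(X)$ over couplings of $h\sim\nu$ and $X\sim\bP$ equals the infimum of $\int m(h,\bP)\,\rd\nu+\sum_wP_wc(\bP,w)$ over real vectors $c(\bP,\cdot)$. Subtracting the minimum of this vector on $\supp\bP$ leaves the expression unchanged. Truncating it afterwards at $B+1$ leaves $m$ unchanged and cannot increase the sum. So costs in $[0,B+1]$ suffice.

Optimal couplings can be chosen measurably in $\bP$ \cite[Corollary 5.22]{villani}. Nearly optimal costs can be chosen measurably from a finite grid. The couplings form a one-token watermark whose key is $h$. By \eqref{eq:var},
\[
\inf_c\Psi(\nu,c)\le\Gamma(\Pi)\big(\EB\|h\|^2\big)^{1/2}-\tfrac12\EB\|h\|^2\le\tfrac12\Gamma(\Pi)^2.
\]
The function $\Psi$ is convex in $c$. It is affine and continuous in $\nu$, which ranges over a weakly compact convex set. Under these conditions the minimax theorem \cite{fan} gives $\inf_c\max_\nu\Psi=\max_\nu\inf_c\Psi$.

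Choose $c$ with $\max_\nu\Psi(\nu,c)\le\Gamma(\Pi)^2/2+\eta$, normalized so that its minimum on $\supp\bP$ is zero. Put $b=\max_{h\in\HM}\{\int m(h,\bP)\,\rd\Pi-\|h\|^2/2\}$. Taking $h=0$ shows that $b\ge0$. This proves the first two inequalities. The normalization gives $|m(h,\bP)|\le\max_{w\in\supp\bP}|h(w)|$. The last two inequalities follow from this and from
\begin{equation}\label{eq:supp}
\Pi(w\in\supp\bP)\le k/V\quad\text{for every }w,
\end{equation}
which holds by permutation invariance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We drop the index $n$ from $\eps$, $V$ and $\Pi$, and write $\Gamma=\Gamma(\Pi)$. By passing to subsequences, we may assume that $\eps\sqrt n\,\Gamma\to z\in[0,\infty]$.

\medskip\noindent\emph{Step 1: Achievability.}
Let $v=\EB\|h_\zeta\|^2=(1-o(1))\Gamma^2$. Since the key is independent of $\bP$, \eqref{eq:supp} gives $|h_\zeta|\le k$. The pairs $(\zeta_t,Y_t)$ are i.i.d.\ with density $1+\eps h_\zeta(y)$ relative to their law under $\PB_0$. If $z=0$, the $\chi^2$-divergence $(1+\eps^2v)^n-1$ tends to zero, so the power tends to $\alpha$.

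If $z>0$, then $nv\to\infty$. Each score has mean $0$ and variance $v$ under $\PB_0$. Under the alternative, it has mean $\eps v$ and variance $v(1+O(\eps))$. The scores are bounded, so the central limit theorem applies under both laws. The power tends to $\Phi(z-z_\alpha)$.

\medskip
It remains to prove the upper bound, and we may assume that $z<\infty$. Take any sequence of unbiased watermarks and tests $g$ of level $\alpha$. Set $s=1/n$. By \eqref{eq:trunc} and Lemma~\ref{lem:RG}, replacing $Y$ by $\tY$ changes the power by at most $k\eps=o(1)$. Implicit constants below depend only on $k$ and $z$.

Let $\GM_t=\sigma(K,\tY_1,\dots,\tY_t)$. Let $\widehat\Pi_t$ be the conditional law of $\bP_t$ given $\GM_{t-1}$, and put $\iota_t=\KL(\widehat\Pi_t\,\|\,\Pi)$. Lemmas~\ref{lem:leak} and~\ref{lem:RG} give
\begin{equation}\label{eq:iota}
\EB\sum_t\iota_t\le2\Lambda_{1/n}(2\eps)=O(\log^2n).
\end{equation}
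We use the Donsker--Varadhan inequality in the following form. For bounded $f$,
\begin{equation}\label{eq:DV}
\int f\,\rd\widehat\Pi_t\le\iota_t+\log\int\re^f\,\rd\Pi\le\iota_t+\int(\re^f-1)\,\rd\Pi.
\end{equation}

\medskip\noindent\emph{Step 2: Reduction to bounded likelihood ratios.}
Put $r_t(w)=V\cdot\PB(\tX_t=w\mid\GM_{t-1})$. Given $\GM_{t-1}$, the token $\tY_t$ has density $1+\eps(r_t-1)$ relative to the uniform law.

Let $A_t=\{w:r_t(w)>B\}$ and $u_t=\PB(\tX_t\in A_t\mid\GM_{t-1})$, so that $|A_t|/V\le u_t/B$. If $\tX_t\in A_t$, then $\supp\bP_t$ meets $A_t$. Apply \eqref{eq:DV} to the indicator of the latter event, and use \eqref{eq:supp}:
\[
u_t\le\iota_t+(\re-1)\frac{k|A_t|}{V}\le\iota_t+\frac{u_t}2.
\]
Thus $u_t\le2\iota_t$. Define
\[
d_t=\langle(r_t-B)_+,1\rangle\le u_t,\qquad h_t=\min\{r_t,B\}+d_t-1.
\]
Then $h_t\in\HM$, and $h_t$ is a function of the key and the first $t-1$ tokens. Moreover,
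\begin{equation}\label{eq:rh}
r_t-1-h_t=(r_t-B)_+-d_t.
\end{equation}
Let $\QB$ be the law of the key and the text with density $\prod_{t\le n}(1+\eps h_t(y_t))$ relative to $\PB_0$. By \eqref{eq:rh}, its transition at step $t$ is within total variation distance $\eps d_t$ of the true one. Coupling the two processes step by step gives
\begin{equation}\label{eq:TV}
\mathrm{TV}\big(\mathrm{Law}(K,\tY),\QB\big)\le\eps\,\EB\sum_td_t=O(\eps\log^2n)\to0.
\end{equation}

\medskip\noindent\emph{Step 3: The one-token inequality.}
Take $c$ and $b$ from Lemma~\ref{lem:dual} with $\eta=1/n$, and put $c_t=c(\bP_t,\tX_t)$. By unbiasedness, the $c_t$ are i.i.d. Their mean $\mu$ satisfies
\begin{equation}\label{eq:budget}
n(b+\mu)\le\tfrac12n\Gamma^2+O(1),
\end{equation}
because $\PB(\tX_t\ne X_t)\le k/n$. Let $\hat c_t=\EB[c_t\mid\GM_{t-1}]$.

The function $h_t$ is centered, and it is positive on $A_t$. So \eqref{eq:rh} gives
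\[
\|h_t\|^2\le\langle h_t,r_t\rangle=\EB[h_t(\tX_t)\mid\GM_{t-1}]\le\int m(h_t,\bP)\,\rd\widehat\Pi_t+\hat c_t.
\]
Fix $\beta\in(0,1/B]$. Apply \eqref{eq:DV} to $f=\beta m(h_t,\cdot)$, and use $\re^x-1\le x+x^2$ for $|x|\le1$. By Lemma~\ref{lem:dual},
\[
\int m(h_t,\bP)\,\rd\widehat\Pi_t\le\frac{\iota_t}\beta+\tfrac12\|h_t\|^2+b+\beta k\|h_t\|^2.
\]
Summing over $t$ yields
\begin{equation}\label{eq:QV}
\big(\tfrac12-\beta k\big)\sum_t\|h_t\|^2\le\frac1\beta\sum_t\iota_t+nb+\widehat C,\qquad\widehat C=\sum_t\hat c_t.
\end{equation}

\medskip\noindent\emph{Step 4: Concentration of the predicted cost.}
The variables $c_t$ need not be adapted to $(\GM_t)$, so $c_t-\hat c_t$ need not be martingale differences. We use the classical energy argument for predictable projections instead. Let $W=\max_t|\sum_{i\ge t}(c_i-\mu)|$. By \eqref{eq:budget}, $n\mu=O(\eps^{-2})$. Doob's inequality for the i.i.d.\ sequence $c_n,\dots,c_1$ gives $\EB W^2\le4(B+1)n\mu=O(\eps^{-2})$.

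For $i\ge t$, the variable $\hat c_t\ge0$ is $\GM_{i-1}$-measurable. Hence
\[
\EB\widehat C^2\le2\sum_t\EB\Big[\hat c_t\sum_{i\ge t}\hat c_i\Big]=2\sum_t\EB\Big[\hat c_t\sum_{i\ge t}c_i\Big]\le n(n+1)\mu^2+2\,\EB[\widehat CW].
\]
By the Cauchy--Schwarz inequality, this first gives $\EB\widehat C^2=O(\eps^{-4})$. Since $\EB\widehat C=n\mu$, it then gives
\[
\Var(\widehat C)\le n\mu^2+2\,\EB[\widehat CW]=O(\eps^{-3}).
\]
So $\eps^2(\widehat C-n\mu)\to0$ in probability. Combining this with \eqref{eq:iota}, \eqref{eq:budget} and \eqref{eq:QV}, we obtain
\[
(1-2\beta k)\,\eps^2\sum_t\|h_t\|^2\le z^2+o_{\PB}(1).
\]
Here $\beta$ can be arbitrarily small. In view of \eqref{eq:TV}, for every fixed $\sigma>z$,
\begin{equation}\label{eq:whp}
\QB\Big(\eps^2\sum_{t\le n}\|h_t\|^2>\sigma^2\Big)\to0.
\end{equation}

\medskip\noindent\emph{Step 5: Comparison with a Gaussian shift.}
Under $\PB_0$, extend the text by independent uniform tokens $y_{n+1},y_{n+2},\dots$. For $t>n$, let $h_t$ be a fixed centered function with values in $\{-1,0,1\}$ and $\|h_t\|^2\ge2/3$. Define
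\[
L_t=\prod_{i\le t}\big(1+\eps h_i(y_i)\big),\qquad t^*=\min\Big\{t:\ \eps^2\sum_{i\le t}\|h_i\|^2>\sigma^2\Big\}.
\]
Then $(L_t)$ is a $\PB_0$-martingale. For each $n$ the stopping time $t^*$ is bounded, so $\EB_0L_{t^*}=1$.

The martingale $\sum_{t\le t^*}\eps h_t(y_t)$ has increments at most $B\eps\to0$ in absolute value. Its predictable variance lies in $[\sigma^2,\sigma^2+B^2\eps^2]$. By the martingale central limit theorem \cite[Corollary 3.1]{hall}, these two facts imply convergence in law to $\mathcal N(0,\sigma^2)$. The sum of the squared increments differs from the predictable variance by a martingale of variance $O(\eps^2\sigma^2)$. A Taylor expansion now shows that $\log L_{t^*}$ converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$ under $\PB_0$.

Let $\kappa=\exp(\sigma z_\alpha-\sigma^2/2)$. Optional stopping and the inequality $gL\le\kappa g+(L-\kappa)_+$ give
\[
\EB_{\QB}[g;\,t^*>n]=\EB_0[gL_{t^*};\,t^*>n]\le\kappa\alpha+1-\EB_0\min\{L_{t^*},\kappa\}\longrightarrow\Phi(\sigma-z_\alpha).
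\]
By \eqref{eq:whp}, $\QB(t^*\le n)\to0$. Together with \eqref{eq:TV}, this bounds the limit superior of the power by $\Phi(\sigma-z_\alpha)$. Letting $\sigma\downarrow z$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:delta}}

We first record some facts about a single token. Take any one-token watermark, and any centered function $h$ that is determined by the key and satisfies $\EB\|h\|^2\le1$. Put $D_j=h(a_j)-h(a_1)$ for $j\ge2$. The labels are uniform and independent of the key. So $\EB h(a_1)=0$, each $D_j$ is symmetric and independent of the shape, and
\begin{equation}\label{eq:D}
\EB h(X)=\sum_{j\ge2}\EB[D_j;\,J=j],\qquad\EB(D_j)_+^2=\tfrac12\EB D_j^2\le\frac V{V-1}.
\end{equation}
Let $E$ be any event determined by the shape. The Cauchy--Schwarz inequality, applied conditionally on the shape, gives
\begin{equation}\label{eq:rank}
\EB[D_j;\,J=j,\,E]\le2\,\EB[\sqrt{p_j};\,E].
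\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Let $\Pi$ be uniform on the vertices of $\mathcal P_\Delta$. Then $\PB(J=2)=\Delta$, so \eqref{eq:var}, \eqref{eq:D} and the Cauchy--Schwarz inequality give $\Gamma(\Pi)^2\le\Delta V/(V-1)$.

Now consider the matched green list, and suppose that exactly $i$ tokens have $\xi_w=1$. Averaging over the vertex shows that the score is $(V-i)/(V-1)$ at these tokens and $-i/(V-1)$ at the others. That is, the score is $\frac V{V-1}(\xi-\bar\xi)$. Since $\EB\|\xi-\bar\xi\|^2=\Delta(V-1)/V$, the squared strength is $\Delta V/(V-1)$. The design is already symmetric in the labels. It is therefore Algorithm~1 with an optimal input, and Theorem~\ref{thm:main} with $k=2$ gives the stated power under $\Pi$.

Every realization of $(\bP_1,\dots,\bP_n)$ under $\Pi$ is a model in the class. So the worst-case power of any watermark and test is at most $\Pow_n(\Pi,\eps)$. Conversely, for the matched green list, the conditional law of $\xi_{t,Y_t}-\bar\xi_t$ given the past and the chosen vertex is always the same. The test statistic therefore has the same law for every model in the class. This proves the minimax statement.

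For the last claim, take the model with $\bP_t=(1-\Delta,\Delta,0,\dots,0)$ for all $t$. By \eqref{eq:pivot}, the pivotal statistics are i.i.d.\ with density $1+\eps(f-1)$, where $f(u)=u^{\Delta/(1-\Delta)}+u^{(1-\Delta)/\Delta}$. We have $|f-1|\le1$ and
\[
\int_0^1(f-1)^2\,\rd u=\frac{1-\Delta}{1+\Delta}+\frac{2\Delta(1-\Delta)}{1-\Delta+\Delta^2}+\frac\Delta{2-\Delta}-1=\frac\Delta2+O(\Delta^2).
\]
Along a subsequence with $n\eps^2\Delta/2\to z^2<\infty$, the log-likelihood ratio converges in law to $\mathcal N(-z^2/2,z^2)$ under the null. As in Step~5, every test of level $\alpha$ has power at most $\Phi(z-z_\alpha)+o(1)$. If $z=\infty$, there is nothing to prove.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:temp}}

\begin{proof}[Proof of part (a)]
Let $b_t$ indicate that position $t$ is kept. Let $Z_t$ be the uniform substitute, drawn for every $t$. Given the past, $G_t^*=\max_w(G_{t,w}+\log P_{t,w})$ is standard Gumbel. Also $G_{t,X_t}=G_t^*+x_t$, where $x_t=-\log P_{t,X_t}$. The variable $x_t$ has conditional mean $\Ent(\bP_t)$. Its conditional second moment is at most $k$, since $u\log^2u\le1$ on $(0,1]$. The test statistic equals
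\[
\sum_t(G_{t,Z_t}-\bar G_t)+\eps\sum_t\Ent(\bP_t)+\sum_tb_t(G_t^*-G_{t,Z_t})+\sum_t\big(b_tx_t-\eps\,\Ent(\bP_t)\big).
\]
The last two sums are martingales with variance $O(n\eps)$, so they are $o_{\PB}(\sqrt n)$. The first sum has exactly the null law. Its terms have third moments bounded uniformly in $V$, so after division by $\sigma_V\sqrt n$ it converges in law to $\mathcal N(0,1)$. The second term is at least $\eps n\bar H_n-o_{\PB}(\sqrt n)$. This proves \eqref{eq:temp}.
\end{proof}

\begin{proof}[Proof of part (b)]
If $k\ge3$, then $p_j\le\re^{-\ell_3/\tau}$ for $j\ge3$. By dominated convergence,
\begin{equation}\label{eq:third}
\EB\sqrt{p_j}\le\EB\re^{-\ell_3/(2\tau)}=\int_0^\infty\PB(\ell_3\le2\tau x)\,\re^{-x}\,\rd x=o(\tau),\qquad j\ge3.
\end{equation}
The entropy of $\bP$ conditioned on its top two tokens is $\phi(\ell_2/\tau)$, where
\[
\phi(x)=\frac x{1+\re^x}+\log(1+\re^{-x}).
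\]
Each of the two terms has integral $\pi^2/12$ over $(0,\infty)$. By the chain rule for entropy, $|\Ent(\bP)-\phi(\ell_2/\tau)|\le C_k\sum_{j\ge3}\sqrt{p_j}$ for a constant $C_k$. Hence $\bar H_n=\rho\tau\pi^2/6+o(\tau)$.

We next bound $\Gamma(\Pi^\tau)$ through \eqref{eq:var} and \eqref{eq:D}. Fix a small $\delta>0$, and let $\rho_\delta$ be the supremum of the density of $\ell_2$ on $(0,\delta]$. By \eqref{eq:rank} and \eqref{eq:third}, the ranks $j\ge3$ contribute $o(\tau)$. By \eqref{eq:rank} again, the event $\{J=2,\ell_2>\delta\}$ contributes at most $2\re^{-\delta/(2\tau)}=o(\tau)$.

For the remaining part, we use the independence of $D_2$ and $\ell_2$ and the bound $p_2\le(1+\re^{\ell_2/\tau})^{-1}$. For any $\lambda>0$,
\begin{align*}
\EB[D_2;\,J=2,\,\ell_2\le\delta]
&\le\EB[(D_2-\lambda\ell_2)_+;\,\ell_2\le\delta]+\lambda\,\EB[\ell_2p_2;\,\ell_2\le\delta]\\
&\le\rho_\delta\Big(\frac{1}{2\lambda}\cdot\frac V{V-1}+\frac{\lambda\tau^2\pi^2}{12}\Big).
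\end{align*}
The minimum over $\lambda$ is $\rho_\delta\tau\pi^2/(6\sigma_V)$. All of these bounds are uniform in $V$ and in the watermark. Letting $\delta\downarrow0$ gives $\Gamma(\Pi^\tau)\le(1+o(1))\bar H_n/\sigma_V$.

By Theorem~\ref{thm:main}, the optimal power is at most \eqref{eq:temp}. Part (a) applies because $\sum_t\Ent(\bP_t)=n\bar H_n+O_{\PB}(\sqrt n)$, and it gives the matching lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sqrt}}

\begin{proof}
Write $\eta=\max\{1-\eps,\theta\}$. Suppose first that $S_n\to0$. If $1-\eps\ge\eta/2$, use Theorem~\ref{thm:finite} with $s=0$. Then $M_0=0$, $R_0=\theta/\sqrt2$ and $\Lambda_0(\eps)\le4S_n$. Otherwise $\eta=\theta$ and $\eps>1/2$, and we use $s=1$. Then $R_1=0$ and $n\eps M_1=n\eps\theta/2\le S_n$. In both cases the bound tends to $\alpha$.

Suppose now that $S_n\to\infty$. Put $d=\lfloor1/\eta\rfloor\ge1/(2\eta)$. Since $n\theta\ge S_n$, we have $d\le n$ for large $n$. Form $m=\lfloor n/d\rfloor$ disjoint blocks of length $d$, and identify $\WM$ with $\mathbb Z/V\mathbb Z$. The key consists of independent uniform angles $\vartheta_1,\dots,\vartheta_m$. The score of block $i$ in a text $y$ is
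\[
C_i(y)=\cos\Big(\vartheta_i+\frac{2\pi}V\sum_{t\in\text{block }i}y_t\Big).
\]
The encoder reserves the first coin in each block that has one, and samples all other tokens from the model. It then sets each reserved coin to the value that gives its block the larger score.

Given the model and the other tokens, the two candidate scores are $\cos\varphi$ and $\cos(\varphi+2\pi j/V)$. Here $\varphi$ is uniform, and $j\ne0$ is the difference between the two tokens. Each candidate is the larger with probability $1/2$, independently across blocks, so the watermark is unbiased. The larger score has mean $(2/\pi)|\sin(\pi j/V)|$. Under $\Pi_\theta$, the difference $j$ is uniform on the nonzero residues, and $\EB|\sin(\pi j/V)|\ge\EB\sin^2(\pi j/V)\ge1/2$. So a block with a coin has mean score at least $1/\pi$. A block without a coin has mean score zero.

A block contains a coin with probability at least $1-\re^{-d\theta}\ge d\theta/2$. If any of its tokens is substituted, its score has mean zero. No token is substituted with probability $\eps^d$, and $\eps^d\ge\eps/\re$ because $1-\eps\le1/d$. Hence the scores $C_i(Y)$ are i.i.d.\ and bounded by one, with mean $\mu\ge\eps d\theta/(2\re\pi)$. Since $m\ge n/(2d)$, it follows that $m\mu^2\ge cS_n$ for an absolute constant $c>0$.

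For a fixed text, the scores are i.i.d.\ with mean zero. By Chebyshev's inequality, the test that rejects when $\sum_iC_i>\sqrt{m/\alpha}$ has level $\alpha$, and its power tends to one.
\end{proof}

\end{document}
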